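\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz,hyperref}
\usepackage[square,comma,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title[]{A Graphical Trichotomy for Sharp Bounds of the Causal Effect with One MNAR Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider causal graphs over categorical variables that are all fully observed except one, whose missingness indicator has no children. We assume that the distribution of the complete cases is positive. We give a graphical criterion that sorts every such graph into one of three classes: the average causal effect is recoverable, or its sharp bounds are given by explicit linear programs, or its sharp bounds are NP-hard to approximate to inverse polynomial accuracy. The hardness holds for each fixed graph in the third class, with the numbers of categories as part of the input. For the second class, we also obtain a sharp sensitivity analysis.
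\end{abstract}

\maketitle

\begin{figure}[t]
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (E) {$E$};
\node at (4,0) (D) {$D$};
\node at (2,2.6) (U) {$U$};
\node at (2,0.9) (R) {$R$};
\path[->] (E) edge (D);
\path[->] (U) edge (E);
\path[->] (U) edge (D);
\path[->] (U) edge[dashed] (R);
\path[->] (E) edge[dashed] (R);
\end{tikzpicture}
\caption{The graph studied in \cite{Pena2024}. We allow any number of further fully observed variables, and any parents for $R$.}\label{fig:graph}
\end{figure}

\section{Introduction}\label{sec:introduction}

This article asks for which causal graphs one can compute sharp bounds of a causal effect when a confounder is missing not at random (MNAR). Figure \ref{fig:graph} shows the basic case. The exposure $E$ and the outcome $D$ are always recorded, whereas the confounder $U$ is recorded only if $R=0$. The mechanism is called outcome-independent, because $R$ is independent of $D$ given $E$ and $U$. Real studies also involve observed confounders, proxies, instruments and mediators, and any of these, or the outcome, may affect $R$.

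The work \cite{Pena2024} bounds any contrast of the potential outcome probabilities for Figure \ref{fig:graph}, and shows that its bounds are not sharp. It leaves other MNAR mechanisms as future work. The work \cite{HorowitzManski2000} gives sharp bounds under an unrestricted mechanism, but only within a stratum of the confounder. As noted in \cite{Pena2024}, these do not readily combine into sharp bounds for the population. The works \cite{DingGeng2014,Yangetal2019} recover the effect in Figure \ref{fig:graph} from a linear system, under a rank condition that fails when $U$ has many categories. For general graphs, the works \cite{MohanPearl2021,Nabietal2020} give criteria for recoverability. These imply that the edge $U \to R$ makes the joint distribution non-recoverable, but they do not say what can still be learned.

More is known about bounds under unmeasured confounding. Sharp bounds are linear programs in the instrumental variable graph \cite{BalkePearl1997} and in a larger class of graphs \cite{Sachsetal2023}. In general they are polynomial programs, also in the presence of missing data \cite{Duarteetal2024}. The closest work to ours in its aim is \cite{Bellot2026}, which gives a necessary and sufficient graphical condition for the bounds to be a linear program when each confounded component has at most two unobserved confounders. Our problem differs in that the complete cases constrain every category of $U$. Moreover, we want to rule out every efficient algorithm and not just linear programming. The work \cite{Zaffalonetal2024} shows that bounding counterfactuals is NP-hard when the graph is part of the input, which does not tell an analyst whether the graph at hand is hard.

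We settle the question for all graphs with one partially observed variable, no unmeasured variables and a childless indicator $R$, assuming categorical variables and positivity. When the effect is not recoverable, two graphical conditions decide the matter. One is a weak form of outcome independence. The other, which we call the chain condition, concerns the children of $U$ that lead to $R$. If both hold, then the sharp bounds are linear programs. If either fails, then they are NP-hard for that very graph, as the numbers of categories grow. In particular, the population version of the problem in \cite{HorowitzManski2000} is NP-hard for a binary exposure and a ternary outcome.

We state the classification and derive the linear programs in Section \ref{sec:bounds}, and illustrate them in Section \ref{sec:example}. Section \ref{sec:SA} turns them into a sensitivity analysis, and Section \ref{sec:discussion} discusses limitations. The hardness proofs are in the appendix.

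\section{Bounds}\label{sec:bounds}

Let $G$ be a directed acyclic graph over $V \cup \{U,R\}$, read as a structural equation model with independent errors. The variables in $V$ are fully observed and include $E$ and $D$. The binary variable $R$ has no children, and $U$ is observed if and only if $R=0$. Every variable has finitely many categories, and $N$ denotes the number of joint values of $V \cup \{U\}$. We write $\Pa(X)$ for the parents of $X$ and $\pa_X$ for their value, and we call $p(x|\pa_X)$ the \emph{kernel} of $X$. A node counts as its own ancestor and descendant.

The observed distributions are $p(V,U,R=0)$ and $p(V,R=1)$. They determine $p(V)$. As in \cite{Pena2024}, we assume throughout that $p(V,U,R=0)>0$. A distribution $p(V,U,R)$ is \emph{compatible} if it factorizes according to $G$ and yields the observed distributions. We always assume that at least one exists.

Let $f$ assign a score in $[0,1]$ to each category of $D$, and let 0 and 1 be two levels of $E$. Our targets are
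\[
\theta_e=\Ex[f(D_e)] \quad \text{and} \quad \Delta=\theta_1-\theta_0,
\]
where $D_e$ is the potential outcome. If $f$ is an indicator, then $\Delta$ is a risk difference. Each compatible distribution comes from some structural equation model for $G$, and it determines $\theta_e$ through the truncated factorization \cite{Pearl2009}:
\begin{equation}\label{eq:ipw}
\theta_e=\sum_{v,u \,:\, E=e} f(d)\, \frac{p(v,u)}{p(e|\pa_E)}.
\end{equation}
The \emph{sharp bounds} of $\Delta$ are its infimum and supremum over the compatible distributions. A quantity is \emph{recoverable} if the observed distributions always determine it.

The classification uses three graphical notions.
\begin{itemize}
\item If $U \to E$ is in $G$, then $\M$ is the set of common children of $U$ and $E$ that are ancestors of $D$. Otherwise, $\M$ is empty.
\item A node in $V$ is \emph{active} if it has a directed path to $R$ all of whose nodes, including both ends, are children of $U$. The other nodes in $V$ are \emph{inactive}.
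\item Suppose that $U \to R$ is in $G$. Let $C_1,\dots,C_m$ be the active nodes in topological order, and let $C_0=U$ and $C_{m+1}=R$. Let $F_i=\{C_i\} \cup \Pa(C_i)$ for $i \leq m$, and $F_{m+1}=\Pa(R)$. The \emph{chain condition} holds if, for every node $X$, the indices $i$ with $X \in F_i$ are consecutive.
\end{itemize}
Every active node is a parent of a later $C_j$. Hence, the chain condition implies that $U \to C_1 \to \dots \to C_m \to R$ is a path in $G$, and so it does not depend on the order chosen. It says that no variable touches this path, skips a node, and touches it again. In Figure \ref{fig:graph}, $\M=\{D\}$, only $E$ is active, and the chain condition holds.

\begin{theorem}\label{thm:main}
Under the assumptions above, the following holds.
\begin{enumerate}
\item[(a)] $\Delta$ is recoverable if and only if $U \notin \Pa(R)$ or $\M$ is empty.
\end{enumerate}
Suppose now that $\Delta$ is not recoverable.
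\begin{enumerate}
\item[(b)] If no node in $\M$ is active and the chain condition holds, then the compatible values of $(\theta_0,\theta_1)$ form a convex polygon. The sharp bounds of $\Delta$ are the values of linear programs with $O(|V|N)$ variables and constraints, which can be built in polynomial time.
\item[(c)] Otherwise, there is $c>0$ such that it is NP-hard to approximate either sharp bound of $\Delta$ within $N^{-c}$.
\item[(d)] If some node in $\M$ is active, then it is NP-hard to decide whether the sharp upper bound exceeds a given number, even when $E$ is binary and every variable in $V$ has at most three categories.
\end{enumerate}
In (c) and (d), the graph is fixed. The input consists of the categories, the scores and the observed distributions, given by rational numbers and guaranteed to have a compatible distribution.
\end{theorem}

The first condition in (b) is the weak form of outcome independence mentioned before. For instance, it holds if no descendant of $E$ other than $E$ is a parent of $R$. We prove (a) and (b) here, and (c) and (d) in the appendix. The ``if'' part of (a) is known \cite{MohanPearl2021,TianPearl2002}, and we include the short argument.

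\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
If $U \notin \Pa(R)$, then $p(v,u)=p(v,u,R=0)/p(R=0|\pa_R)$ is recoverable. If $U \notin \Pa(E)$, then Equation \ref{eq:ipw} only involves $p(V)$. If $E$ is not an ancestor of $D$, then $\Delta=0$. In the remaining case with $\M$ empty, discard the nodes that are not ancestors of $D$. Dividing $p(v)$ by the kernels of the nodes in $V$ that are not children of $U$ gives
\[
\sum_u p(u|\pa_U) \prod_{X \,:\, U \in \Pa(X)} p(x|\pa_X).
\]
As $\M$ is empty, the only factor here that involves $E$ is the kernel of $E$, and summing over $E$ removes it. Multiplying back the kernels divided out, evaluated at $E=e$, gives the truncated factorization with $U$ summed out.

Conversely, let $U \in \Pa(R)$ and $M \in \M$. Let $U$ have four categories and let the other variables be binary, with
\[
p(E=1|U)=(\tfrac14,\tfrac14,\tfrac12,\tfrac12), \qquad p(M=1|E=1,U)=(\tfrac14,\tfrac34,\tfrac14,\tfrac34)
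\]
and $p(M=1|E=0,U)=1/2$. Along a directed path from $M$ to $D$, let each node equal its predecessor with probability $3/4$. Let the rest of $V$ be independent fair coins. Take $p(U)=(4,4,4,4)/16$ or $(2,6,5,3)/16$, and in each case $p(R=0|u)=1/(16p(u))$. The two models agree on $p(V,U,R=0)$ and on $p(E,M)$, hence on $p(V)$. The effects of $E$ on $M$ are 0 and $1/32$, respectively. The effects on $D$ are these numbers times a common non-zero constant.
\end{proof}

From now on, $U \to R$ is in $G$. We first isolate what is unknown.

\begin{lemma}\label{lem:inactive}
The kernel of every inactive node is recoverable. Moreover, all the children of an inactive child of $U$ are inactive nodes in $V$.
\end{lemma}

\begin{proof}
If $X \in V$ is not a child of $U$, then $p(V)$ gives its kernel. Let $X$ be an inactive child of $U$. It is not a parent of $R$ or of an active node, since it would then be active, and it is not a parent of $U$. This proves the second claim. Proceeding in reverse topological order, we may thus assume that the kernels of the children of $X$ have been recovered. Divide $p(v,u,R=0)$ by them. The only remaining factor that involves $X$ is $p(x|\pa_X)$, which we obtain by normalizing over $x$.
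\end{proof}

Let $K(v,u)$ be the product of the kernels of the inactive nodes, and let $h(v,u)=p(v,u,R=0)/K(v,u)$. Fix a reference value for each variable. For a function $g$ and a set of variables $A$, let $g[A]$ denote $g$ with the variables outside $A$ set to their reference values. Define $S_i=F_{i-1} \cap F_i$ and
\[
h_0=h[F_0], \qquad h_i=h[F_i]/h[S_i] \quad \text{for } i=1,\dots,m+1.
\]
All these functions are recoverable. Our unknowns are functions $w_1,\dots,w_{m+1}$, where $w_i$ depends only on $S_i$. With $w_0=1$, consider the linear system
\begin{align}
\sum_{c_i} h_i \, w_{i+1} &= w_i && \text{for all } \pa_{C_i} \text{ and } i=0,\dots,m, \label{eq:lp1}\\
w_{m+1} &\geq h_{m+1} && \text{for all } \pa_R, \label{eq:lp2}\\
\sum_u p(v,u,R=0) \, \frac{w_{m+1}}{h_{m+1}} &= p(v) && \text{for all } v. \label{eq:lp3}
\end{align}

\begin{theorem}\label{thm:polytope}
If the chain condition holds, then the compatible distributions are exactly those with the observed $p(v,u,R=0)$ and with
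\begin{equation}\label{eq:joint}
p(v,u)=p(v,u,R=0) \, w_{m+1}/h_{m+1}
\end{equation}
for some solution of Equations \ref{eq:lp1}--\ref{eq:lp3}. Hence, they form a polytope. If the chain condition fails, then there are observed distributions for which the set of compatible distributions is not convex.
\end{theorem}

\begin{proof}
Take a compatible distribution. Let $g_i$ be the kernel of $C_i$ for $i \leq m$, and let $g_{m+1}=p(R=0|\pa_R)$. Each $g_i$ is a positive function of $F_i$, and $h=\prod_i g_i$ by Lemma \ref{lem:inactive}. We compare this factorization with the functions $h_i$, as one does on a junction tree \cite{Lauritzen1996}. Write $g_{<i}$ and $g_{\geq i}$ for the partial products. Let $w_i=1/g_{\geq i}[S_i]$ for $1 \leq i \leq m+1$, and $w_0=w_{m+2}=1$.

By the chain condition, the variables that $F_i$ shares with earlier sets $F_j$ lie in $S_i$, and those that it shares with later ones lie in $S_{i+1}$. Therefore, $h[F_0]=g_0/w_1$ and, for $i \geq 1$,
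\[
h[F_i]=g_{<i}[S_i]\, g_i/w_{i+1} \quad \text{and} \quad h[S_i]=g_{<i}[S_i]/w_i.
\]
It follows that
\begin{equation}\label{eq:gauge}
g_i=h_i \, w_{i+1}/w_i \quad \text{for } i=0,\dots,m+1.
\end{equation}
Since $C_i \notin S_i$, Equation \ref{eq:lp1} states that $g_i$ sums to one. Equation \ref{eq:lp2} states that $g_{m+1} \leq 1$. Equation \ref{eq:joint} states that $p(v,u)=p(v,u,R=0)/g_{m+1}$, and it implies Equation \ref{eq:lp3}. Multiplying Equation \ref{eq:gauge} over $i$ also shows that $\prod_i h_i=h$.

Conversely, take a solution. Then $w_{m+1}>0$ by Equation \ref{eq:lp2}, and thus every $w_i>0$ by Equation \ref{eq:lp1}. Define $g_i$ by Equation \ref{eq:gauge}. It is a function of $F_i$. By Equations \ref{eq:lp1} and \ref{eq:lp2}, the functions $g_i$ define kernels for $U$, the active nodes and $R$. Together with the recovered kernels, they give a distribution that factorizes according to $G$. Its part with $R=0$ is $K \prod_i g_i=K \prod_i h_i=Kh$, as observed. It therefore satisfies Equation \ref{eq:joint}, and it has the observed $p(V)$ by Equation \ref{eq:lp3}. So it is compatible.

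The last claim is proven at the end of the appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By Theorem \ref{thm:polytope}, it suffices to write $\theta_e$ as a linear function of $p(V,U)$ with recoverable coefficients. If $E$ is inactive, then Equation \ref{eq:ipw} does so by Lemma \ref{lem:inactive}.

Otherwise, $E=C_i$ for some $i$. The node $C_{i+1}$ is either $R$ or an active common child of $U$ and $E$. In both cases, it is not an ancestor of $D$. Thus, neither is any of its descendants $C_j$ with $j>i$. Let $A$ be the set of descendants of $E$, other than $E$, that are ancestors of $D$. We have shown that all the nodes in $A$ are inactive. Let $B$ be the set of non-descendants of $E$ in $V \cup \{U\}$. Summing the other nodes out of the truncated factorization gives
\[
\theta_e=\sum_{b} p(b) \sum_{a} f(d) \prod_{X \in A} p(x|\pa_X) \Big|_{E=e},
\]
where the inner sum is recoverable by Lemma \ref{lem:inactive}.
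\end{proof}

In case (b), the sharp bounds of any other contrast are its extremes over the polygon. For the risk ratio, this is again a linear program \cite{CharnesCooper1962}.

\subsection{Example}\label{sec:example}

Table \ref{tab:graphs} applies Theorem \ref{thm:main} to variations of Figure \ref{fig:graph}. Note that outcome independence alone does not make the problem tractable. Note also that deleting an edge can move a graph into the hard class or out of it.

\begin{table}[t]
\caption{Variations of Figure \ref{fig:graph}, where $X$ is fully observed.}\label{tab:graphs}
\centering
\small
\begin{tabular}{l|l|l|l}
Edges added & Edge deleted & Active & Class\\
\hline
none & none & $E$ & linear program\\
$X \to U,E,D,R$ & none & $E$ & linear program\\
$X \to U,D,R$ & none & $E$ & NP-hard\\
$X \to U,D,R$ & $E \to R$ & none & linear program\\
$U \to X \to R$ & none & $X,E$ & NP-hard\\
$U \to X \to R$ and $X \to E$ & none & $X,E$ & linear program\\
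$D \to X \to R$ & none & $E$ & linear program\\
$D \to R$ & none & $E,D$ & NP-hard\\
$D \to R$ & $E \to R$ & $E,D$ & NP-hard\\
$E \to X \to D$ & $E \to D$ & $E$ & recoverable
\end{tabular}
\end{table}

Consider now Figure \ref{fig:graph} itself with $E$ and $D$ binary. Let $\mu_e(u)=p(D=1|e,u,R=0)$. In terms of $x_e(u)=p(u,e,R=1)$, our system becomes that of \cite{DingGeng2014,Yangetal2019} with sign constraints, namely $x_e \geq 0$ and
\[
\sum_u x_e(u)=p(e,R=1), \qquad \sum_u \mu_e(u) x_e(u)=p(D=1,e,R=1).
\]
Moreover,
\[
\theta_e=\sum_u \mu_e(u) p(u,R=0)+p(D=1,e,R=1)+\sum_u \mu_e(u) x_{1-e}(u).
\]
Since $x_0$ and $x_1$ vary independently, the polygon is a rectangle.

In the numerical example of \cite{Pena2024}, $\mu_0=(0.1,0.9,0.7)$ and $\mu_1=(0.8,0.3,0.2)$. The solutions are
\begin{align*}
x_0&=(0.028,0.4275,0.068)+s\,(1,3,-4), & -0.028 &\leq s \leq 0.017,\\
x_1&=(0.024,0.04,0.018)+t\,(1,-6,5), & -0.0036 &\leq t \leq 1/150,
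\end{align*}
and they give $\theta_1=0.49+0.9s$ and $\theta_0=0.56-1.8t$. The true risk ratio is $0.875$. To two decimals, the sharp bounds are $[0.82,0.92]$, whereas the bounds in \cite{Pena2024} are $[0.74,1.44]$. So the observed distributions do exclude the null effect in this example.

\section{Sensitivity Analysis}\label{sec:SA}

Suppose that $G$ is as in Theorem \ref{thm:main}(b). Theorem \ref{thm:polytope} describes all the compatible distributions. Hence, if the analyst's beliefs are linear inequalities in $p(V,U,R)$, then appending them to the linear programs gives the sharp bounds under those beliefs. The programs become infeasible exactly when the observed distributions refute the beliefs.

This covers the parameters $\alpha(e)$ and $\beta(e)$ of \cite{Pena2024}, read as lower and upper limits for $p(u|e,R=1)$. Since $p(e,R=1)$ is observed, these limits are the linear constraints
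\[
\alpha(e)\, p(e,R=1) \leq p(u,e,R=1) \leq \beta(e)\, p(e,R=1).
\]
It also covers limits on the mechanism itself. By Equation \ref{eq:gauge}, $p(R=0|\pa_R) \geq \pi$ is the linear constraint $\pi \, w_{m+1} \leq h_{m+1}$.

\subsection{Example}\label{sec:example2}

In the example of Section \ref{sec:example}, suppose that the analyst sets $\alpha(0)=0.05$, $\alpha(1)=0.2$ and $\beta(0)=\beta(1)=1$. This restricts $s$ to about $[-0.0018,0.0105]$ and $t$ to about $[-0.0003,0.0039]$. The sharp bounds of the risk ratio become $[0.87,0.90]$.

\section{Discussion}\label{sec:discussion}

Unless $\mathrm{P}=\mathrm{NP}$, Theorem \ref{thm:main} lists all the graphs in our setting for which sharp bounds of the average causal effect can be computed in polynomial time, and linear programming suffices for all of them. Hardness has two separate sources. If the chain condition fails, then the compatible distributions need not form a convex set. If a node in $\M$ is active, then the effect is a non-linear function of the distribution, and it is hard to optimize even when that set is a polytope.

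The hardness results concern the worst case, so small instances may well be solved by polynomial programming \cite{Duarteetal2024}. Besides, any supergraph that falls under Theorem \ref{thm:main}(b) gives valid, though possibly wider, bounds. Our reductions use observed variables with more than two categories, and so we make no hardness claim when all of $V$ is binary. Finally, we have not treated sampling variability, unmeasured variables, or several variables with separate missingness indicators.

\section*{Appendix: On the Hardness of the Bounds}

We prove parts (c) and (d) of Theorem \ref{thm:main}. Thus, $U \to R$ and $U \to E$ are in $G$, and $\M$ is not empty. Exchanging the two exposure levels shows that it suffices to treat the upper bound.

We specify distributions by unnormalized masses, and $W$ denotes the total mass. A \emph{noisy copy} of a value equals it with probability $1-\varepsilon$, and otherwise it is uniform over its range. The variables in $V$ that a construction does not mention are \emph{idle}: they are binary noisy copies of 0, independent of everything else.

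Each reduction has a size parameter $n \geq 2$. We write $a \lesssim b$ if $a \leq b+n^{O(1)}\varepsilon$, and $a \approx b$ if $a \lesssim b \lesssim a$. All the implied constants depend only on $G$. We take $\varepsilon=n^{-c'}$ with the integer $c'$ large enough to make these errors negligible relative to the gaps found below, which are $n^{-O(1)}$ and do not depend on $\varepsilon$.

\subsection*{Some node in $\M$ is active}

We are given positive integers $\lambda_1,\dots,\lambda_k$ with sum $n=JB$, and we ask if they can be split into $J$ groups of sum $B$. This problem is NP-hard when $n$ is polynomial in $k$ (3-Partition), and also when $J=2$ and the integers are written in binary (Partition) \cite{GareyJohnson1979}.

\emph{Construction.} Let $M_1 \in \M$ be active, and let $M_1 \to \dots \to M_r \to R$ be a path of children of $U$. Take a directed path from $M_1$ to $D$, and keep the part that starts at its last node among $M_1,\dots,M_r$. We call this part the branch. Together with $E \to M_1 \to \dots \to M_r$, it forms a tree that is rooted at $E$ and contains $D$. Let $E$ be binary, and let the other nodes of the tree take values in $\{0,\dots,J\}$.

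Define distributions $Q_0,\dots,Q_J$ over $V$ as follows. Under $Q_t$, we set $M_r=t$. Each other node of the tree except $E$ is a noisy copy of its neighbor on the side of $M_r$. Finally, $E$ is a fair coin if $M_1=0$, and a noisy copy of 1 otherwise. The categories of $U$ are $1,\dots,k$. The complete cases with $U=u$, and the incomplete cases, have respective masses
\[
\lambda_u \Big( 2Q_0+\varepsilon \sum_{t \geq 1} Q_t \Big) \quad \text{and} \quad \sum_{t \geq 1} \frac{B}{t} \, Q_t.
\]
The former are positive. Let $f(0)=0$ and $f(t)=(t+1)^2$ for $t \geq 1$. We divide $f$ by $(J+1)^2$ at the end.

Take any $y_{ut} \geq 0$ with $\sum_u y_{ut}=B/t$, and assign the incomplete mass $\sum_{t \geq 1} y_{ut} Q_t$ to category $u$. The result is compatible. Indeed, given $U$, the nodes of the tree follow a mixture of the $Q_t$. This is Markov with respect to the undirected tree, and so it factorizes along the tree rooted at $E$. The kernels along the branch are noisy copies whatever the mixture, so only the kernels of $E,M_1,\dots,M_r$ depend on $U$. Lastly, $R$ depends only on $U$ and $M_r$.

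\emph{The effect.} Take now any compatible distribution. For $t \geq 1$, let $x_{ut}$ be the mass of $\{U=u,E=1,D=t,R=1\}$. Let $x_u=\sum_t x_{ut}$ and $z_u=\sum_t (t+1)^2 x_{ut}$. The observed distributions imply that $\sum_u x_{ut} \approx B/t$, and that the remaining incomplete cases have mass $\approx 0$. The complete cases in category $u$ have mass $\approx \lambda_u$ at each of $(E,D)=(0,0)$ and $(1,0)$, and $\approx 0$ elsewhere. The parents of $E$ other than $U$ are idle, so they are 0 except on a mass $\approx 0$. As $\lambda_u \geq 1$, adjusting for the parents of $E$ gives $\theta_0 \approx 0$ and
\[
W\Delta \approx \sum_u \frac{(2\lambda_u+x_u)z_u}{\lambda_u+x_u} \approx \tau-\sum_u \delta_u,
\]
where
\[
\tau=n+B\sum_{t=1}^J \frac{(t+1)^2+t^2}{t} \quad \text{and} \quad \delta_u=\lambda_u+\sum_t t^2 x_{ut}-\frac{\lambda_u z_u}{\lambda_u+x_u}.
\]
If $x_u=0$, then $\delta_u=\lambda_u \geq 1$. Otherwise, the identity $(\lambda+t^2x)(\lambda+x)-\lambda(t+1)^2x=(\lambda-tx)^2$ gives
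\begin{equation}\label{eq:delta}
\delta_u=\sum_t \frac{x_{ut}}{x_u} \, \frac{(\lambda_u-t x_u)^2}{\lambda_u+x_u} \geq 0.
\end{equation}

If the split exists, then let $y_{ut}=\lambda_u/t$ when $u$ is in group $t$, and $y_{ut}=0$ otherwise. Then $x_{ut} \approx y_{ut}$, so $\delta_u \approx 0$ and $W\Delta \approx \tau$.

Conversely, let $\zeta=1/(8n^2)$ and suppose that $\delta_u \leq \zeta^2/(3n)$ for all $u$. Then $x_u>0$. Since $\lambda_u+x_u \leq 3n$, Equation \ref{eq:delta} gives
\[
\sum_t \frac{x_{ut}}{x_u} (\lambda_u-t x_u)^2 \leq \zeta^2.
\]
Let $t(u) \in \{1,\dots,J\}$ minimize $|\lambda_u-t x_u|$. The minimum is at most $\zeta$, and hence $x_u \geq 1/(2J)$. Every other $t$ has $|\lambda_u-t x_u| \geq x_u/2$, and so
\[
\sum_{t \neq t(u)} x_{ut} \leq 4\zeta^2/x_u \leq 8J\zeta^2 \leq \zeta/J.
\]
Therefore, $t x_{ut}$ is within $2\zeta$ of $\lambda_u$ if $t=t(u)$, and within $2\zeta$ of 0 otherwise. Summing over $u$ gives
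\[
\Big| B-\sum_{u \,:\, t(u)=t} \lambda_u \Big| \lesssim 2n\zeta \leq 1/8.
\]
The left side is an integer, so it is 0 and the split exists.

Thus, if the split does not exist, then $W\Delta \lesssim \tau-\zeta^2/(3n)$ for every compatible distribution. After rescaling $f$, the gap in $\Delta$ is $n^{-O(1)}$. Now 3-Partition gives (c) for these graphs, because $N \geq k$. Partition gives (d), because all the numbers constructed have polynomially many digits.

\subsection*{No node in $\M$ is active and the chain condition fails}

We start by locating the failure in the graph.

\begin{lemma}\label{lem:obstruction}
If the chain condition fails, then there is a node $T$, which is active or equal to $R$, for which one of the following holds.
\begin{enumerate}
\item[(I)] $T$ has two non-adjacent parents $X$ and $Y$, where $Y$ is active, $X$ is active or a parent of $U$, and $X$ is not a descendant of $Y$.
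\item[(II)] $T$ has a parent $X \in V$ that is not adjacent to $U$, and there is a directed path $X \to Z \to Y \to \dots \to T$ whose inner nodes are active, where $Y \neq T$ and $X \notin \Pa(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (I) never holds. Call a node \emph{near} if it is active or a parent of $U$. We claim, for $i=m+1,m,\dots,2$, that $C_{i-1}$ is a parent of $C_i$ and that every other near parent of $C_i$ is a parent of $C_{i-1}$. Assume the claim for all larger indices. The node $C_{i-1}$ is a parent of some $C_j$ with $j \geq i$, and the claim for $j,j-1,\dots,i+1$ shows that it is a parent of $C_i$. Any other near parent of $C_i$ is a non-descendant of $C_{i-1}$. As (I) does not hold, it is adjacent to $C_{i-1}$, and thus a parent of it. This proves the claim.

So the indices in the chain condition are consecutive for every near node, and also for $U$, which belongs to every $F_i$. Hence, some other node $X$ is a parent of $C_j$ and $C_i$ but not of $C_{j+1}$, where $1 \leq j \leq i-2$. It is not a child of $U$, since it would then be active. Therefore, (II) holds for the path $X \to C_j \to \dots \to C_i$.
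\end{proof}

\emph{Step 1: Two measures that the complete cases cannot tell apart.} Let $Y'$ be the node before $T$ on the path in case (II), and let $Y'=Y$ in case (I). If $T \neq R$, then fix a path $T=T_1 \to \dots \to T_r \to R$ of children of $U$. If $T=R$, then let $r=0$. Let $H$ be the subgraph of $G$ formed by these paths and the edges $X \to T \leftarrow Y'$, with $R$ removed. All its nodes except possibly $X$ are active. Let $X$ and the nodes from $Y$ to $Y'$ be binary, let $Z \in \{0,1,2\}$, and let $T_i \in \{0,1\}^2$. In case (I) there is no $Z$, and the condition $Z=0$ below is vacuous.

Call a measure on these nodes \emph{admissible} if it is a positive multiple of a distribution that factorizes according to $H$ and, in case (II), makes $X$ uniform. To \emph{smooth} it is to keep its mass and mix each kernel with the uniform kernel, with weight $\varepsilon$ on the latter. The result is positive and admissible, and it differs from the original by $O(\varepsilon)$.

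Define an admissible measure $\gamma_0$ as follows. In case (I), it has mass 4, and $X$ and $Y$ are independent fair coins. In case (II), it has mass 12, $X$ is a fair coin, and
\begin{gather*}
p(Z|X=0)=(\tfrac13,\tfrac23,0), \qquad p(Z|X=1)=(\tfrac13,0,\tfrac23),\\
p(Y=1|Z)=(\tfrac12,1,0).
\end{gather*}
Each node after $Y$ up to $Y'$ copies its predecessor, $T_1$ copies $(X,Y')$, and each later $T_i$ copies $T_{i-1}$. In both cases, each event $\{X=x,Z=0,Y=y\}$ has mass 1. Let $\gamma$ be the smoothed version of $\gamma_0$.

Let $\rho_0(x,y')=g(x)3^{y'}$, where $g(x)=2^x$ in case (I), and
\[
g(x)=\tfrac83 \big/ \Ex_\gamma[3^{Y'}|X=x]=2^x+O(\varepsilon)
\]
in case (II). Let $L=I+O(\varepsilon)$ be the transition matrix of a noisy copy on $\{0,1\}^2$, and let $\rho_i=L^{-i}\rho_0$, which is positive for small $\varepsilon$. Writing $t_0=(x,y')$, define
\[
\gamma'=\rho_r(t_r) \, \gamma.
\]
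Then $\gamma'/\gamma$ is a function of the parents of $R$, and $\gamma'=2^x3^y\gamma_0+O(\varepsilon)$.

Moreover, $\gamma'$ is admissible. Indeed, the functions $L(t_{i-1},t_i)\rho_i(t_i)/\rho_{i-1}(t_{i-1})$ are kernels for the nodes $T_i$. Factoring them out of $\gamma'$ leaves $\rho_0$ times the margin of $\gamma$ on the other nodes. In case (I), this is a product measure. In case (II), it is a Markov chain reweighted by a function of each end, and thus a Markov chain, and $X$ is uniform by the choice of $g$.

Finally, $\sigma=(2^x3^y-1)\gamma_0$ is a sum of admissible measures. In case (I), this holds because point masses are admissible. In case (II), $\sigma$ has the following masses:
\[
\begin{array}{c|cccc}
(z,y) & (0,0) & (0,1) & (1,1) & (2,0)\\
\hline
x=0 & 0 & 2 & 8 & 0\\
x=1 & 1 & 5 & 0 & 4
\end{array}
\]
Match the ten units in the first row with the ten in the second, so that the unit at $(0,0)$ is matched with one at $(1,1)$. Within each pair, $X$ is uniform and $Y$ is a function of $Z$. So each pair is admissible.

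\emph{Step 2: Fillers.} Fix $M \in \M$. It is an inactive child of $U$, so it is not in $H$. We will attach bits $b_E$ and $b_M$ to $E$ and $M$. The \emph{effect} of a positive distribution of these bits is $p(b_M=1|b_E=1)-p(b_M=1|b_E=0)$. Let $\eta$ be the distribution where $b_E$ is a noisy copy of 0 and $b_M$ is a noisy copy of $b_E$. Its effect is $1-\varepsilon$. Let $\eta'$ be the one where the bits are independent noisy copies of 0. Its effect is 0, although $\eta'=\eta+O(\varepsilon)$.

A \emph{filler} is the product of a positive admissible measure and a positive distribution of the bits whose effect is at most 0. Such distributions span $\mathbb{R}^4$, so the linear span of the fillers contains $\gamma \otimes \eta$ and $\gamma' \otimes \eta$. Fix a basis of this span that consists of rational fillers and does not depend on $\varepsilon$. Smoothing the summands of $\sigma$ and multiplying them by $\eta'$ gives fillers whose sum is $(\gamma'-\gamma) \otimes \eta+O(\varepsilon)$. Expanding the error in the basis, we obtain the exact identity
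\begin{equation}\label{eq:fillers}
(\gamma'-\gamma) \otimes \eta=\sum_j (a_j-a'_j) \chi_j,
\end{equation}
with $O(1)$ fillers $\chi_j$ of mass $O(1)$, and with non-negative rational coefficients $a_j=O(1)$ and $a'_j=O(\varepsilon)$.

\emph{Step 3: The instance.} We reduce from Exact Cover by 3-Sets, which is NP-hard \cite{GareyJohnson1979}. We are given $n$ triples of labels, with each label $l$ in $d_l \geq 1$ of them, and we ask if some of the triples partition the labels.

Fix a directed path $E \to M \to \dots \to D$. Each node that is not idle is a tuple with the following components: its value in $H$ if it is in $H$, a bit if it is on this path, and a label if it is $M$. The two exposure levels have $b_E=0$ and $b_E=1$, and they agree on the other component if there is one. The score $f$ is the bit $b_D$ of $D$.

Let $\nu_l$ be the distribution of a noisy copy of the label $l$, and let $\nu_A=\sum_{l \in A} \nu_l$ for a triple $A$. The categories of $U$ are the triples $A$ and the pairs $(l,j)$. Define a distribution $p^0$ by the following masses on the components in $H$, the bits $(b_E,b_M)$ and the label:
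\[
\begin{array}{c|c|c}
U & \text{all cases} & \text{complete cases}\\
\hline
A & \gamma \otimes \eta \otimes \nu_A & \min(\gamma,\gamma') \otimes \eta \otimes \nu_A\\
(l,j) & (\varepsilon+a_j) \, \chi_j \otimes \nu_l & \varepsilon \, \chi_j \otimes \nu_l
\end{array}
\]
Note that $W=O(n)$. Add the idle variables, and let $\kappa>0$ be the smallest probability in the resulting table of complete cases. Lastly, let each bit after $M$ on the path be a noisy copy of the previous bit, with noise level $\varepsilon\kappa$ instead of $\varepsilon$.

The distribution $p^0$ factorizes according to $G$. Each component depends only on $U$ and on components of parents of its node. Apart from $X$, only children of $U$ have kernels that vary with $U$. In case (II), $X$ is uniform in every category. In case (I), $X$ is either a child of $U$ or a parent, and in the latter case we rewrite $p(u)p(x|u)$ as $p(x)p(u|x)$. The ratio of the two columns above depends only on $\Pa(R)$ by Step 1. We take as our instance the observed distributions of $p^0$. They satisfy positivity and can be computed in polynomial time.

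\emph{Step 4: The effect.} Let $p$ be any compatible distribution, and let $\phi$ be the total mass of the categories $(l,j)$ under it. By Lemma \ref{lem:inactive}, the kernel of $M$ is the same as in $p^0$. Hence, the causal effect on $b_M$ is the average over $p(U)$ of the effects defined in Step 2. These equal $1-\varepsilon$ for the triples, and they lie in $[-1,0]$ for the other categories.

The observed probability that $b_D \neq b_M$ is at most $|V|\varepsilon\kappa$. Moreover, $p(e,\pa_E) \geq \kappa$ for all $e$ and $\pa_E$, since these values involve no bit after $M$. Thus, under either intervention, the probability that $b_D \neq b_M$ is
\[
\sum_{\pa_E} p(\pa_E) \, p(b_D \neq b_M|e,\pa_E) \leq |V|\varepsilon.
\]
Consequently,
\begin{equation}\label{eq:effect}
1-2\phi/W \lesssim \Delta \lesssim 1-\phi/W.
\end{equation}

\emph{Step 5: An exact cover gives $\Delta \approx 1$.} In the column for all cases, replace $\gamma$ with $\gamma'$ for the triples in the cover, and replace every $a_j$ with $a'_j$. Keep the complete cases. As in Step 3, the result factorizes according to $G$. Each label is in exactly one triple of the cover, so $p(V)$ is unchanged by Equation \ref{eq:fillers}. This distribution is therefore compatible. It has $\phi \approx 0$, and thus $\Delta \approx 1$.

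\emph{Step 6: A compatible distribution with $\phi \leq 1/2$ gives an exact cover.} For a triple $A$, let $P_A(x,y)$ be one third of the mass of $\{U=A,X=x,Z=0,Y=y\}$, where $X$, $Z$ and $Y$ refer to the components in $H$. The complete cases give $P_A(x,y) \gtrsim 1$.

By Lemma \ref{lem:inactive}, all the kernels that involve $M$ are the same as in $p^0$. So, given $U=A$, the label is independent of the components in $H$ and has distribution $\nu_A/3$. The observed mass of $\{X=x,Z=0,Y=y\}$ with label $l$ is $\approx d_l+2^x3^y-1$, by Equation \ref{eq:fillers}. Hence,
\begin{equation}\label{eq:capacity}
\sum_{A \ni l} \big( P_A(x,y)-1 \big)+\phi_l(x,y) \approx 2^x3^y-1,
\end{equation}
where $\phi_l(x,y) \in [0,\phi]$ is the contribution of the categories that are not triples. Let $s_A=(P_A(0,1)-1)/2$ and $t_A=P_A(1,0)-1$. The cases $(x,y) \neq (1,1)$ of Equation \ref{eq:capacity} give
\[
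P_A(0,0) \approx 1, \qquad s_A,t_A \gtrsim 0, \qquad \sum_{A \ni l} s_A \lesssim 1, \qquad \sum_{A \ni l} t_A \lesssim 1.
\]

We now use the missing edge between $X$ and $Y$. As $X$ is neither a parent nor a descendant of $Y$, the two nodes are independent given $\Pa(Y)$. The set $\Pa(Y)$ contains $U$, it does not contain $M$, and its only node in $H$ is $Z$, if present. All the bits and idle variables are 0 except on an observed mass $\approx 0$. Evaluating the independence where those in $X$, $Y$ and $\Pa(Y)$ are 0 gives
\begin{equation}\label{eq:rankone}
P_A(0,0)P_A(1,1) \approx P_A(0,1)P_A(1,0).
\end{equation}
Thus, $P_A(1,1)-1 \approx 2s_A+t_A+2s_At_A$. Equation \ref{eq:capacity} for $(x,y)=(1,1)$ then gives
\[
5 \lesssim 3+2\sum_{A \ni l} s_At_A+\phi,
\]
so that $\sum_{A \ni l} s_At_A \gtrsim 3/4$. Since the $t_A$ in this sum add up to $\lesssim 1$, some $A \ni l$ has $s_A>2/3$. Since the $s_A$ add up to $\lesssim 1$, only one does. Therefore, the triples with $s_A>2/3$ form an exact cover.

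By Steps 5 and 6 and Equation \ref{eq:effect}, the sharp upper bound is $\approx 1$ if an exact cover exists, and it is $\lesssim 1-1/(2W)$ otherwise. As $W=O(n)$ and $N \geq n$, this completes the proof of Theorem \ref{thm:main}.

It remains to prove the last claim of Theorem \ref{thm:polytope}. Lemma \ref{lem:obstruction} and Step 1 only use that the chain condition fails. Let $U$ have two categories, each with complete cases $\min(\gamma,\gamma')$, and let the nodes of $V$ outside $H$ be idle. Give the two categories the overall masses $(\gamma,\gamma')$ or $(\gamma',\gamma)$. Both choices factorize according to $G$, and they have the same observed distributions. In their average, the events $\{X=x,Z=0,Y=y\}$ have masses $1$, $2$, $3/2$ and $7/2$ in each category, up to $O(\varepsilon)$. Since $1 \cdot \frac72 \neq 2 \cdot \frac32$, the average violates the independence behind Equation \ref{eq:rankone} when $\varepsilon$ is small. So it is not compatible.

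\end{document}
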